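# On the statistical cost of Nash equilibrium in moment-matching GANs for non-Gaussian stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stationary Gaussian processes of length $d$, moment-matching GANs have consistent Nash equilibria whose squared error from $n$ samples is $O(1/n)$, uniformly in $d$. We determine how much of this survives when the same convolutional generator is driven by non-Gaussian noise. Let $q\ge3$ be the order of the first non-zero higher cumulant of the noise, and consider discriminators with unconstrained output scale. If the features are polynomials of bounded degree, the asymptotic error of Nash equilibrium is at least of order $d^{\lfloor q/2\rfloor}/n$. For every even $q\ge 8$, we give a noise law, independent of $d$, for which this bound holds for arbitrary Lipschitz features. An explicit discriminator attains the bound up to a factor $\log^2 d$. The loss comes from the equilibrium requirement, since the min-max solution for a norm-constrained discriminator has error $O(1/n)$.

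## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) define an estimator as the solution of a game, so the choice of solution concept is also a statistical choice. Nash equilibrium is the natural concept for simultaneous play, but it need not exist (Farnia and Ozdaglar, 2020). Zhang (2022) studied its existence with finite samples, for a convolutional generator driven by Gaussian noise. A discriminator that measures the power spectrum then has consistent Nash equilibria, at which the empirical moments match perfectly. That paper leaves open the extension to non-Gaussian distributions. It also asks whether other moments can be matched perfectly while admitting only consistent generators.

We answer these questions for independent non-Gaussian noise. Such moments exist, but the Gaussian accuracy is lost, whichever moments are chosen. Up to logarithms, the best squared error with polynomial features is $d/n$ for skewed noise and $d^2/n$ for symmetric noise with non-zero excess kurtosis. For suitable noise laws, the loss exceeds any given power of $d$, even with arbitrary features. The reason is that non-Gaussian noise makes the Fourier phases of the filter identifiable. Perfect matching leaves room for only $d$ features, and no $d$ fixed features are sensitive to the phases at most ground truths.

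The restriction to $d$ features is the classical over-identification phenomenon, and the covariance formulas we use are those of the generalized and simulated methods of moments (Hansen, 1982; McFadden, 1989). Our contribution is to bound this covariance over all choices of features. Recovery of phases from higher-order spectra goes back at least to Lii and Rosenblatt (1982), and $O(d)$ measurements of such spectra determine a generic signal (Bendory et al., 2021; Mataigne et al., 2024). Closest to our question, Sheehan and Davies (2021) study the loss of efficiency caused by random sketches of cumulants in independent component analysis.

Our bounds are also related to statistical query lower bounds (Diakonikolas et al., 2017; Dudeja and Hsu, 2021), from which we borrow the idea of expanding expectations in the hidden parameter. Those bounds allow adversarial errors in each query. Here the errors are sampling errors, and combinations of features may nearly cancel them. Much of the work lies in ruling this out.

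Section 2 sets up the game and reduces the lower bounds to a sensitivity estimate. Section 3 treats three families of discriminators. Section 4 makes the comparison with min-max solutions, and Section 5 states what remains open.

**Notations:** Coordinates of $x\in\mathbb C^d$ are written $x(u)$, for $u\in\mathbb Z_d$. We set $\hat x_k=\sum_u x(u)e^{-2\pi iku/d}$ and $x_k=\hat x_k/\sqrt d$. Circular convolution is $\star$ and complex conjugation is $^*$. Vectors, matrices and tensors carry the Euclidean norm. Functions carry the norm of $L^2(\gamma)$, where $\gamma=\mathcal N(0,I_d)$. Constants $c,C>0$ may change between lines. They depend only on the noise law and, where relevant, on the degree of the features.

## 2 Preliminaries

### 2.1 Moment matching GANs

The generator is $\alpha\star Z$ with $\alpha\in\mathbb R^d$. The data are $X=\bar\alpha\star\bar Z$, where $\bar Z$ is an independent copy of $Z$. Given a family $f_\beta:\mathbb R^d\to\mathbb R^m$, $\beta\in\mathcal B$, the objective is
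$$V_n(\alpha,\beta)=\|\mathbb E_nf_\beta(X)-\mathbb E_nf_\beta(\alpha\star Z)\|^2,$$
where $\mathbb E_n$ averages over $n$ independent samples. A Nash equilibrium is a pair such that $V_n(\alpha^\bullet,\beta)\le V_n(\alpha^\bullet,\beta^\bullet)\le V_n(\alpha,\beta^\bullet)$ for all $\alpha,\beta$.

Throughout, each $f_\beta$ is locally Lipschitz, with a Lipschitz constant on the ball of radius $R$ that grows at most polynomially in $R$. No uniformity in $\beta$ or $d$ is required. The family may depend on $d$ and on the noise law, but not on $n$ or $\bar\alpha$.

**Definition 1 (Scale-free discriminator).** The family is *scale-free* if for every $\beta$ there is $\beta'$ with $f_{\beta'}=2f_\beta$. Its *feature space* $\mathcal F$ is the linear span of the constants and of all coordinates of all $f_\beta$.

The complex and convolutional discriminators of Zhang (2022) are scale-free. So is any network with an unconstrained linear output layer.

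**Proposition 1.** *For a scale-free discriminator, the set of Nash equilibria is $\mathcal N_n\times\mathcal B$, where*
$$\mathcal N_n=\{\alpha:\ \mathbb E_n\varphi(\alpha\star Z)=\mathbb E_n\varphi(X)\ \text{ for all }\varphi\in\mathcal F\}.$$

*Proof.* At a Nash equilibrium, doubling $f_{\beta^\bullet}$ gives $4V_n(\alpha^\bullet,\beta^\bullet)\le V_n(\alpha^\bullet,\beta^\bullet)$. Hence $\max_\beta V_n(\alpha^\bullet,\beta)=0$, which means $\alpha^\bullet\in\mathcal N_n$. The converse holds because $V_n\geq0$. ∎

### 2.2 Stationary linear processes

**Assumption 1.** The coordinates of $Z$ are i.i.d. with a non-Gaussian law $\nu$ that does not depend on $d$. This law has a density, mean zero, variance one and finite moments of all orders.

The Gaussian law is determined by its moments, so $\nu$ has a non-zero cumulant of order at least three. Let $q$ be the smallest such order, let $\kappa$ be this cumulant, and put
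$$s=\lfloor q/2\rfloor .$$

Let $G$ be the group of cyclic shifts, together with their negatives if $\nu$ is symmetric. The law of $\alpha\star Z$ is constant on $G$-orbits, so we measure the generator error by
$$\mathrm{err}(\alpha)=\min_{g\in G}\|g\alpha-\bar\alpha\|^2 .$$
The group acts freely on filters with no vanishing Fourier coefficient.

Our hard ground truths have covariance $I_d$. Let $p=\lfloor(d-1)/2\rfloor$, and let $d\theta$ be the uniform probability on $(\mathbb R/2\pi\mathbb Z)^p$. The *all-pass filter* $\alpha_\theta$ has $\hat\alpha_{\pm k}=e^{\pm i\theta_k}$ for $1\le k\le p$. Its coefficient is $1$ at the *real frequencies*, namely $0$ and, for even $d$, $d/2$. Convolution by $\alpha_\theta$ is an orthogonal matrix $U_\theta$. We write $\mathbb E_\theta$ and $\mathrm{Var}_\theta$ for moments under the law of $U_\theta Z$.

### 2.3 Nash equilibrium and its error

**Definition 2 (Error of Nash equilibrium).** Let $R_n=\sup_{\alpha\in\mathcal N_n}\mathrm{err}(\alpha)$, with $R_n=\infty$ if $\mathcal N_n$ is empty.

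Both lower bounds take the form
$$\limsup_{n\to\infty}\ \mathbb P\big(R_n\le c\,d^{s}/n\big)\le e^{-cd}.\tag{1}$$

**Lemma 1.** *Let $\bar\alpha=\alpha_\theta$, and suppose that $\mathrm{Var}_\theta\varphi>0$ for every non-constant $\varphi\in\mathcal F$.*

1. *If $\dim\mathcal F\ne d+1$, then $nR_n\to\infty$ in probability.*
2. *Suppose that $\dim\mathcal F=d+1$, and that a subspace $H\subset\mathbb R^p$ of dimension at least $p/2$ satisfies*
$$|\langle h,\nabla_\theta\mathbb E_\theta\varphi\rangle|^2\le C_0\,d^{-s}\|h\|^2\,\mathrm{Var}_\theta\varphi\qquad(h\in H,\ \varphi\in\mathcal F).\tag{2}$$
*Then (1) holds for large $d$, with $c$ depending only on $C_0$.*

Appendix A contains the proof.

**Remark 1.** The proof gives more than a bound on the worst equilibrium. Unless $nR_n\to\infty$, (1) also holds with $\inf_{\mathcal N_n}\mathrm{err}$ in place of $R_n$.

## 3 Error of consistent Nash equilibrium

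Two tools are common to the lower bounds. First, the torus acts unitarily on $L^2(\gamma)$ by $(\rho_\theta F)(x)=F(U_\theta^\top x)$. For $\lambda\in\mathbb Z^p$, let $\Pi_\lambda$ be the projection onto the subspace where $\rho_\theta$ acts as $e^{i\langle\lambda,\theta\rangle}$. If $L$ is a polynomial, then $\Pi_\lambda L=0$ unless $\|\lambda\|_1\le\deg L$. The Fourier coefficients of $\theta\mapsto\langle\rho_\theta L,F\rangle$ are the numbers $\langle\Pi_\lambda L,\Pi_\lambda F\rangle$. Parseval's identity therefore gives
$$\begin{aligned}\int|\langle\rho_\theta L,F\rangle|^2d\theta&\le\sup_\lambda\|\Pi_\lambda L\|^2\,\|F\|^2,\\ \int\|\nabla_\theta\langle\rho_\theta L,F\rangle\|^2d\theta&\le\sup_\lambda\|\lambda\|^2\|\Pi_\lambda L\|^2\,\|F\|^2.\end{aligned}\tag{3}$$

Second, a small fraction of low-variance features can be discarded.

**Lemma 2.** *Let $\Gamma$ be a positive semidefinite operator on a Euclidean space $\mathcal H$, with at most $p/4$ eigenvalues below $c_0>0$. Let $M:\mathbb R^p\to\mathcal H$ be linear. There is a subspace $H\subset\mathbb R^p$ of dimension at least $p/2$ such that*
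$$\langle\varphi,Mh\rangle^2\le\frac{4\|M\|^2}{c_0\,p}\|h\|^2\langle\varphi,\Gamma\varphi\rangle\qquad(h\in H,\ \varphi\in\mathcal H).$$

*Proof.* Require $Mh$ to be orthogonal to the eigenvectors of $\Gamma$ with eigenvalue below $c_0$. Require $h$ to be orthogonal to the right singular vectors of $M$ with squared singular value above $4\|M\|^2/p$. Each requirement imposes at most $p/4$ linear conditions. The inequality now follows from Cauchy–Schwarz. ∎

### 3.1 Polynomial discriminator

Consider a scale-free discriminator whose features are polynomials of degree at most $K$. Let $L_K$ be the polynomial of degree at most $K$ such that $\mathbb E\varphi(Z)=\langle L_K,\varphi\rangle$ for every polynomial $\varphi$ of degree at most $K$. For these $\varphi$ we have $\mathbb E_\theta\varphi=\langle\rho_\theta L_K,\varphi\rangle$.

**Lemma 3.** *Under Assumption 1, $\|\Pi_0L_K\|^2\le C$, and $\|\Pi_\lambda L_K\|^2\le Cd^{-s}$ for $\lambda\neq0$.*

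**Lemma 4.** *Under Assumption 1, every polynomial $\varphi$ of degree at most $K$ satisfies $\sum_{i=1}^K\|\mathbb E_\theta\nabla^i\varphi\|^2\le C\,\mathrm{Var}_\theta\varphi$.*

These lemmas are proved in Appendices B and C.

**Theorem 1.** *Under Assumption 1, for every $K$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and take any scale-free discriminator with polynomial features of degree at most $K$. Then (1) holds at $\bar\alpha=\alpha_\theta$ for a set of $\theta$ of measure at least $1/2$.*

*Proof.* Since $X$ has a density, Lemma 1 applies, and we may assume $\dim\mathcal F=d+1$. Let $\mathcal H=\{\varphi\in\mathcal F:\mathbb E_\gamma\varphi=0\}$. Define $M_\theta:\mathbb R^p\to\mathcal H$ by $\langle\varphi,M_\theta h\rangle=\langle h,\nabla_\theta\mathbb E_\theta\varphi\rangle$. Summing (3) over an orthonormal basis and using Lemma 3 gives $\int\|M_\theta\|^2d\theta\le Cd^{1-s}$. Thus $\|M_\theta\|^2\le Cd^{1-s}$ outside a set of measure $1/4$.

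We next bound the variance from below. Write $\varphi=\sum_{j=1}^K\varphi_j$ for the decomposition by Hermite degree. On the space $\mathcal H_j=\{\varphi_j:\varphi\in\mathcal H\}$, whose dimension is at most $d$, define
$$Q_{j,\theta}(\psi)=\sum_{i=1}^j\|\mathbb E_\theta\nabla^i\psi\|^2 .$$
We have $\mathbb E_\gamma\|\nabla^i\psi\|^2=\frac{j!}{(j-i)!}\|\psi\|^2$. Applying (3) and Lemma 3 to each entry of $\nabla^i\psi$ gives $\int\sum_j\operatorname{tr}Q_{j,\theta}\,d\theta\le Cd$.

Hence, outside another set of measure $1/4$, the forms $Q_{j,\theta}$ together have at most $p/4$ eigenvalues above a suitable constant $C_1$. Consider the $\varphi\in\mathcal H$ whose components are orthogonal to the corresponding eigenvectors. They form a subspace of codimension at most $p/4$. Since $\nabla^i\varphi_i$ is a constant tensor of norm $\sqrt{i!}\,\|\varphi_i\|$, on this subspace
$$\|\varphi_i\|\le\|\mathbb E_\theta\nabla^i\varphi\|+\sqrt{C_1}\sum_{j>i}\|\varphi_j\| .$$
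Downward induction on $i$ and Lemma 4 give $\|\varphi\|^2\le C\,\mathrm{Var}_\theta\varphi$ there. So the form $\mathrm{Var}_\theta$ on $\mathcal H$ has at most $p/4$ eigenvalues below $1/C$. Lemma 2 yields (2), and Lemma 1 concludes. ∎

### 3.2 General discriminator

Consider now any scale-free discriminator. Let $\mathrm{He}_q$ be the monic Hermite polynomial of even degree $q\ge 8$, and take the noise law
$$\nu_{q,\varepsilon}(dz)=\big(1+\varepsilon\,\mathrm{He}_q(z)\big)\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz .$$
We always choose $\varepsilon>0$ so that $1+\varepsilon\mathrm{He}_q\ge1/2$. This law is symmetric and satisfies Assumption 1, with $\kappa=\varepsilon\,q!$ and $s=q/2$. The density of $Z$ relative to $\gamma$ is
$$L=1+\sum_{k=1}^d\varepsilon^kP_k,\qquad P_k(z)=\sum_{|S|=k}\ \prod_{u\in S}\mathrm{He}_q(z(u)).$$
The norm of $L$ grows exponentially with $d$. The next estimate, proved in Appendix D, shows that each $\Pi_\lambda(L-1)$ is nevertheless small when $\varepsilon$ is a small constant.

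**Proposition 2.** *For even $q\ge8$ there is $C_q$ such that, for all large $d$ and all $1\le k\le d$,*
$$\|\Pi_0P_k\|\le C_q^k\,d^{1-q/4},\qquad\|\Pi_\lambda P_k\|\le C_q^k\,d^{-q/4}\quad(\lambda\ne0).$$

**Theorem 2.** *For every even $q\ge8$ there is $\varepsilon_q>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_q$ and $\nu=\nu_{q,\varepsilon}$. There are $c>0$ and $d_0$ such that, for $d\geq d_0$ and every scale-free discriminator, (1) holds at $\bar\alpha=\alpha_\theta$ for a set of $\theta$ of measure at least $1/2$.*

*Proof.* The features are continuous and $L>0$, so Lemma 1 applies. We may assume $\dim\mathcal F=d+1$.

Put $b=2q+8$ and $\sigma^2=1/(4b)$. Let $T_\sigma$ be the Ornstein–Uhlenbeck operator, the Markov operator that multiplies Hermite degree $j$ by $\sigma^j$. Nelson's (1973) inequality states that $\|T_\sigma F\|_{L^2(\gamma)}\le\|F\|_{L^{1+\sigma^2}(\gamma)}$. We have $L-1=T_\sigma L^\sharp$, where $L^\sharp=\sum_{k\geq1}(\varepsilon\sigma^{-q})^kP_k$. Since $\deg P_k=qk$, Proposition 2 gives, for $\varepsilon_q$ small enough,
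$$\sup_\lambda\|\Pi_\lambda L^\sharp\|\le d^{-1},\qquad\|\Pi_0L\|\le2,\qquad\sup_\lambda\|\lambda\|^2\|\Pi_\lambda L\|^2\le d^{-s}.\tag{4}$$

**Choice of basis.** The features may have very heavy tails, so we normalize them by a regularized version of Maronna's (1976) scatter matrix. Let $\phi:\mathbb R^d\to\mathbb R^{d+1}$ list a basis of $\mathcal F$. Since $L\ge2^{-d}$, there is $\eta>0$ with $\mathbb E_\theta\phi\phi^\top\succeq\eta I$ for all $\theta$. Set $B=(d+1)d^b$. By Brouwer's theorem, the map
$$\Sigma\mapsto\eta I+\mathbb E_\gamma\big[\min\big(1,B/\phi^\top\Sigma^{-1}\phi\big)\,\phi\phi^\top\big]$$
has a fixed point $\Sigma$ with $\eta I\preceq\Sigma\preceq\eta I+\mathbb E_\gamma\phi\phi^\top$. Define
$$\psi=\Sigma^{-1/2}\phi,\qquad F(x)=\min\big(1,B/\|\psi(x)\|^2\big)\,\psi(x)\psi(x)^\top,\qquad A=\{x:\|\psi(x)\|^2>B\}.$$
Then $\mathbb E_\gamma F+\eta\Sigma^{-1}=I$. The scalar function $\|F(x)\|=\operatorname{tr}F(x)=\min(\|\psi(x)\|^2,B)$ therefore has mean at most $d+1$. It follows that $\gamma(A)\le d^{-b}$, and that the $L^{1+\sigma^2}(\gamma)$ norm of this function is at most $(d+1)d^{1/4}$.

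**Second moments.** Let $\Delta_\theta=\mathbb E_\theta F-\mathbb E_\gamma F$, whose entries are $\langle\rho_\theta L^\sharp,T_\sigma F_{ij}\rangle$. Pointwise, $\|T_\sigma F(x)\|\le(T_\sigma\|F(\cdot)\|)(x)$. By (3), (4) and Nelson's inequality,
$$\int\|\Delta_\theta\|^2d\theta\le d^{-2}(d+1)^2\sqrt d\le4\sqrt d.\tag{5}$$
The matrix $\Gamma_\theta=\mathbb E_\theta\psi\psi^\top$ dominates both $\mathbb E_\theta F$ and $\eta\Sigma^{-1}$. Hence $\Gamma_\theta\succeq\frac12(I+\Delta_\theta)$, and $\Gamma_\theta$ has at most $4\|\Delta_\theta\|^2$ eigenvalues below $1/4$.

**Sensitivity outside $A$.** Let $M_\theta$ be the Jacobian of $\theta\mapsto\mathbb E_\theta[\psi1_{A^c}]$. By (3) and (4),
$$\int\|M_\theta\|^2d\theta\le(d+1)\,d^{-s}.\tag{6}$$

**Sensitivity inside $A$.** The function $\log(1+\varepsilon\mathrm{He}_q)$ has a bounded derivative. The derivative of $U_\theta$ in a direction $h$ has operator norm at most $\|h\|$. Thus the score $S_\theta=\nabla_\theta\log\rho_\theta L$ satisfies $\|S_\theta(x)\|\le C\sqrt d\,\|x\|$. Moreover, $\int\mathbb E_\theta1_A\,d\theta=\langle\Pi_0L,1_A\rangle\le2d^{-b/2}$. By Cauchy–Schwarz,
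$$\int\mathbb E_\theta\big[1_A(X)\|S_\theta(X)\|^2\big]d\theta\le Cd^{2-b/4}=Cd^{-s}.\tag{7}$$

**Conclusion.** On a set of measure at least $1/2$, the integrands in (5), (6) and (7) are at most six times the stated bounds. Fix $\theta$ in this set. For large $d$, Lemma 2 applies to $\Gamma_\theta$ and $M_\theta$. It gives a subspace $H$ of dimension at least $p/2$ such that
$$|\langle h,\nabla_\theta\mathbb E_\theta[\varphi1_{A^c}]\rangle|^2\le Cd^{-s}\|h\|^2\,\mathbb E_\theta\varphi^2\qquad(h\in H,\ \varphi\in\mathcal F).$$
The same bound holds for $\nabla_\theta\mathbb E_\theta[\varphi1_A]=\mathbb E_\theta[\varphi1_AS_\theta]$, by Cauchy–Schwarz. Add the two bounds. Since $\mathcal F$ contains the constants, we may center $\varphi$, which gives (2). Lemma 1 concludes. ∎

**Remark 2.** Both proofs use only the linear space $\mathcal F$. They therefore also apply to the zero set $\{\alpha:V_n(\alpha,\beta^\bullet)=0\}$ of a single fixed discriminator $f_{\beta^\bullet}$. This is the kind of set that underlies the non-Nash Fourier equilibrium of Zhang (2022).

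### 3.3 Polyspectral discriminator

Consider $d\ge4$ a power of two. Write $q=3+a+2r$ with $a\in\{0,1\}$ and $r$ an integer, so that $s=1+a+r$. For $2\le k\le d/2$, let $k'$ be the largest power of two strictly below $k$, and let $k''=k-k'$. With $Q(x)=\big((\|x\|^2-d)/\sqrt d\big)^r$, define
$$\varphi_0=\begin{cases}x_0^3\,Q&q\text{ odd},\\x_0^2&q\text{ even},\end{cases}\qquad\varphi_1=x_{d/2}^2,\qquad\varphi_k=x_0^a\,x_{k'}x_{k''}x_k^*\,Q\quad(2\le k\le d/2).$$
Taking real and imaginary parts for $k\geq 2$ gives $d$ real polynomials of degree at most $q$. The *polyspectral discriminator* multiplies them by the coordinates of $\beta\in\mathbb R^d$. It is scale-free.

Recursive inversion of selected bispectral coefficients is classical; see Mataigne et al. (2024) and the references there. We use binary digits to keep the recursion shallow. The factor $Q$ plays the role of the partial trace in tensor PCA (Hopkins et al., 2016).

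**Theorem 3.** *Suppose that Assumption 1 holds, that $\nu$ is symmetric if $q$ is even, and that $\bar\alpha$ has no vanishing Fourier coefficient. For the polyspectral discriminator:*

1. *With probability tending to one, $\mathcal N_n$ is a single $G$-orbit. If $q\in\{3,4\}$, this holds almost surely for every $n\ge1$.*
2. *$R_n\to0$ in probability.*
3. *If $\bar\alpha$ is all-pass, then $nR_n$ converges in law to a variable of mean at most $Cd^s\log^2d$.*

The proof is in Appendix E. The exponent $s$ in Theorems 1 and 2 is thus optimal for these noise laws.

## 4 Comparison with min-max solutions

For Gaussian noise, the error is measured modulo all Fourier phases. The Nash generators of Zhang (2022) satisfy $|\hat\alpha_k|^2=\mathbb E_n|X_k|^2/\mathbb E_n|Z_k|^2$. At an all-pass ground truth their error is $d^{-1}\sum_k(|\hat\alpha_k|-1)^2$. By the central limit theorem, $n$ times this error has a limit law of mean at most $1$.

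This accuracy remains available for non-Gaussian noise if perfect matching is given up. Let $\Phi(x)$ be the average of $(\zeta x^{\otimes2},x^{\otimes q})$ over the cyclic shifts of $x$, where $\zeta>0$ is a weight. Take $f_\beta=\langle\beta,\Phi\rangle$ with the constraint $\|\beta\|\le1$.

**Proposition 3.** *Suppose that Assumption 1 holds, with $\nu$ symmetric if $q$ is even. For every $d$ there is $\zeta$ with the following property. If $\bar\alpha$ is all-pass and $\alpha_n$ minimizes $\max_\beta V_n(\cdot,\beta)$, then $n\,\mathrm{err}(\alpha_n)$ converges in law to a variable of mean at most $C$.*

The proof is in Appendix F.

## 5 Conclusion

Existence and uniqueness of consistent Nash equilibrium extend from Gaussian to non-Gaussian linear processes, but the dimension-free accuracy does not. For scale-free discriminators, the equilibrium requirement costs a factor $d^{\lfloor q/2\rfloor}$ in asymptotic error. For the laws $\nu_{q,\varepsilon}$, no choice of features avoids this cost.

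The error bounds let $n\to\infty$ at fixed $d$, and finite-sample versions remain open. The upper bound has an extra factor $\log^2d$ and is proved for powers of two. For arbitrary features, the lower bound is proved only for $\nu_{q,\varepsilon}$. It would be interesting to know whether features of unbounded degree can do better when the noise is far from Gaussian.

## A Proof of Lemma 1

Let $D=\min(\dim\mathcal F-1,\,d+1)$. Choose $\phi=(\phi_1,\dots,\phi_D)$ in $\mathcal F$, linearly independent modulo constants. Then $\Gamma=\mathrm{Cov}\,\phi(X)$ is invertible. By Rademacher's theorem, $\phi$ is almost surely differentiable at $\bar\alpha\star Z$. By dominated convergence, $\alpha\mapsto\mathbb E\phi(\alpha\star Z)$ has a Jacobian $J$ at $\bar\alpha$, and the difference quotients converge in $L^1$, uniformly over bounded sets of directions. The law of large numbers gives
$$\sqrt n\,\big(\mathbb E_n\phi((\bar\alpha+v/\sqrt n)\star Z)-\mathbb E_n\phi(X)\big)=Jv-W_n+\varrho_n(v).\tag{8}$$
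Here $W_n$ converges in law to $W\sim\mathcal N(0,2\Gamma)$. The remainder $\varrho_n$ is continuous and tends to zero in probability, uniformly on balls.

For $g\in G$, the set $g\mathcal N_n$ has the same law as $\mathcal N_n$, because $gZ$ has the same law as $Z$. Hence, for every $t>0$,
$$\limsup_n\mathbb P\Big(n\inf_{\mathcal N_n}\mathrm{err}\le t^2\Big)\le2d\ \mathbb P\big(W\in\{Jv:\|v\|\le t\}\big).\tag{9}$$

**Case $\operatorname{rank}J<D$.** The right side of (9) is zero, so $nR_n\to\infty$. This case includes $\dim\mathcal F>d+1$.

**Case $\operatorname{rank}J=D<d$.** Now $\phi$ and the constants span $\mathcal F$. Fix $v_0\in\ker J$, and let $J^+$ be the pseudo-inverse. With probability tending to one, the map $y\mapsto J^+(W_n-\varrho_n(v_0+y))$ sends the unit ball of $(\ker J)^\perp$ centered at $J^+W_n$ into itself. Brouwer's theorem gives a zero $v_0+y$ of (8). Since $G$ acts freely at $\bar\alpha$, the corresponding generator has error $\|v_0+y\|^2/n\geq\|v_0\|^2/n$ with probability tending to one. As $v_0$ is arbitrary, $nR_n\to\infty$.

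**Case $\operatorname{rank}J=D=d$.** The derivative $v$ of $\alpha_\theta$ in a direction $h$ has $\|v\|^2=2\|h\|^2/d$. For $h\in H$, (2) gives
$$v^\top J^\top\Gamma^{-1}Jv=\sup_{\varphi}\frac{|\langle h,\nabla_\theta\mathbb E_\theta\varphi\rangle|^2}{\mathrm{Var}_\theta\varphi}\le\frac{C_0}{2}\,d^{1-s}\|v\|^2,$$
where $\varphi$ ranges over the non-constant elements of $\mathcal F$. The covariance $2(J^\top\Gamma^{-1}J)^{-1}$ of $J^{-1}W$ thus has at least $N=\lceil p/2\rceil$ eigenvalues of size at least $4d^{s-1}/C_0$. Since $\mathbb P(\chi_N^2\le N/2)\le e^{-N/16}$, (9) gives (1). ∎

## B Proof of Lemma 3

Let $H_j$ be the Hermite tensors, defined by $e^{t\cdot z-t\cdot t/2}=\sum_jt^{\otimes j}\cdot H_j(z)/j!$, and let $\kappa_i$ be the cumulants of $\nu$. Orthogonality and the moment–cumulant formula give
$$L_K=\sum_{j\le K}\frac{\mathbb EH_j(Z)\cdot H_j}{j!},\qquad\mathbb EH_j(Z)=\sum_\pi\Big(\prod_{B\in\pi}\kappa_{|B|}\Big)\delta_\pi .$$
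Here $\pi$ runs over the partitions of $\{1,\dots,j\}$ into blocks of size at least $q$. The tensor $\delta_\pi$ is the indicator that the indices agree within each block. The map $T\mapsto T\cdot H_j$ has norm at most $\sqrt{j!}$ and intertwines $U_\theta^{\otimes j}$ with $\rho_\theta$. It therefore suffices to bound the corresponding projections $\Pi_\lambda\delta_\pi$.

In the orthonormal Fourier basis, the entry of $\delta_\pi$ at $(k_1,\dots,k_j)$ is $d^{|\pi|-j/2}$ if the frequencies in each block sum to zero modulo $d$. Otherwise it is zero. The projection $\Pi_\lambda$ keeps the tuples with $\#\{i:k_i=l\}-\#\{i:k_i=-l\}=\lambda_l$ for $1\le l\le p$.

In such a tuple, pair off opposite non-real frequencies until no such pair remains. Call the unpaired entries *legs*. The multiset of non-real legs is determined by $\lambda$. So there are at most $C$ choices for the positions of the pairs and the values of the legs. Fix one choice, and form the multigraph whose vertices are the blocks and whose edges are the pairs.

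Consider a connected component with $v$ vertices, $e$ edges and $f$ legs, so that $2e+f\ge qv$. The block constraints are flow equations over $\mathbb Z_d$ for the edge values. The values outside a spanning tree determine the others, so there are at most $d^{e-v+1}$ solutions. The component therefore contributes to $\|\Pi_\lambda\delta_\pi\|^2$ a factor at most
$$d^{2v-(2e+f)}\,d^{e-v+1}=d^{\,v+1-e-f}.$$
The exponent is an integer, and
$$v+1-e-f\le1-(q/2-1)v-f/2\le2-q/2-f/2 .$$
As $q\ge3$, it is at most $0$. This proves the first bound.

If $\lambda\ne0$, some component has a non-real leg $k$. The flow equations are solvable only if the legs of that component sum to zero. Since $k\ne0$ and $-k$ is not a leg, this forces $f\ge3$. The exponent is then at most $\lfloor(1-q)/2\rfloor=-s$. ∎

## C Proof of Lemma 4

Since $U_\theta$ is orthogonal, we may take $\theta=0$. As $\nu$ has a density, it has orthonormal polynomials $\pi_0=1,\pi_1,\dots$ of all degrees. Expand $\varphi=\sum_{|\mu|\le K}c_\mu\prod_u\pi_{\mu_u}(z(u))$, so that $\mathrm{Var}\,\varphi(Z)=\sum_{\mu\ne0}c_\mu^2$. For a multi-index $\omega$ with $1\le|\omega|\le K$,
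$$\mathbb E\,\partial^\omega\varphi(Z)=\sum_\mu c_\mu\prod_u\mathbb E\,\pi_{\mu_u}^{(\omega_u)}(Z(u)).$$
The product is bounded by $C$, and it vanishes unless $\mu$ and $\omega$ have the same support. At most $C$ multi-indices of degree at most $K$ share a given support. Each $\omega$ accounts for at most $K!$ tensor entries. Cauchy–Schwarz and summation over $\omega$ finish the proof. ∎

## D Proof of Proposition 2

Constants here depend only on $q$. Write $F_S(z)=\prod_{u\in S}\mathrm{He}_q(z(u))$ for $|S|=k$.

**A bound for one set.** For $t\in\mathbb C^d$, let $E_t(z)=e^{t\cdot z-t\cdot t/2}$. Then $\rho_\theta E_t=E_{U_\theta t}$ and $\langle E_t,E_{t'}\rangle=e^{\langle t,t'\rangle}$. Hence
$$\|\Pi_\lambda E_t\|^2\le\int e^{\operatorname{Re}\langle t,U_\theta t\rangle}d\theta .$$
Put $\Psi(t)=\sum_{j\in\mathbb Z_d}\min(|t_j|^2,|t_j|^4)$, a sum over Fourier coefficients. A pair of non-real frequencies $\pm j$ contributes the factor $\int e^{x\cos\theta_j}d\theta_j\le e^{\min(x,x^2/4)}$, where $x=|t_j|^2+|t_{-j}|^2$. Each real frequency contributes $e^{|t_j|^2}$. The integral is thus at most $e^{2+2\Psi(t)}$.

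Choose radii $R(u)>0$ for $u\in S$. Let $\mathcal T$ be the set of $t$ supported on $S$ with $|t(u)|=R(u)$. The coefficient of $\prod_{u\in S}t(u)^q$ in $E_t$ is $F_S/q!^k$. Cauchy's formula on $\mathcal T$ gives
$$\|\Pi_\lambda F_S\|\le q!^k\,\exp\Big(1+\sup_{\mathcal T}\Psi\Big)\prod_{u\in S}R(u)^{-q}.\tag{10}$$

**Case $k\le d^{1/3}$.** Take the constant radius $R=(d/k^2)^{1/4}$. Then $\Psi(t)\le\|t\|^2\max_j|t_j|^2\le k^3R^4/d=k$. There are at most $(ed/k)^k$ sets $S$, so
$$\|\Pi_\lambda P_k\|\le(C\xi_k)^k,\qquad\xi_k=\frac dk\Big(\frac{k^2}d\Big)^{q/4}\le\frac{k^3}d\le1 .$$
We distinguish four ranges.

- For $k=1$ and $\lambda=0$, this is the claim. For $k=1$ and $\lambda\neq0$, apply Lemma 3 to one fixed law $\nu_{q,\varepsilon}$, for which $L_q=1+\varepsilon P_1$.
- For $k=2$, the bound is $Cd^{2-q/2}\le Cd^{-q/4}$.
- For $3\le k\le q\log d$, we have $\xi_k^k\le\xi_k^3\le d^{-q/4}$ when $d$ is large.
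- For $k>q\log d$, we have $1\le e^kd^{-q/4}$, so the bound $C^k$ suffices.

**Case $k>d^{1/3}$.** Again it suffices to prove $\|\Pi_\lambda P_k\|\le C^k$. We adapt the radii to $S$, by the variational argument behind Lozanovskii's (1969) factorization. Put $\tau=(k/d)^{1/8}$ and
$$\mathcal Y=\Big\{y\in\mathbb C^d:\ \|y\|^2\le k,\ \sum_j|y_j|\le k/\tau\Big\}.$$
Let $\mathcal C$ be the convex hull of the vectors $|y|=(|y(u)|)_u$ with $y\in\mathcal Y$. It is compact, and its elements have squared norm at most $k$.

Let $v_S$ maximize $\sum_{u\in S}\log(\tau+v(u))$ over $v\in\mathcal C$, and set $R(u)=1/(\tau+v_S(u))$. First-order optimality gives
$$\sum_{u\in S}R(u)|y(u)|\le\sum_{u\in S}R(u)v_S(u)<k\qquad(y\in\mathcal Y).\tag{11}$$
For $t\in\mathcal T$, let $t'$ be the part of $t$ on the frequencies where $|t_j|>\tau$. If $\|t'\|^2\ge k$, then $y=kt'/\|t'\|^2$ lies in $\mathcal Y$ and $\langle t,y\rangle=k$, contradicting (11). Since $R(u)\le1/\tau$, we get $\Psi(t)\le\|t'\|^2+\tau^2\|t\|^2\le2k$. By (10),
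$$\|\Pi_\lambda P_k\|\le C^k\sum_{|S|=k}\ \prod_{u\in S}(\tau+v_S(u))^q.\tag{12}$$

**A net for $\mathcal C$.** Let $\|v\|_{(k)}$ be the sum of the $k$ largest numbers $|v(u)|$. We claim that $\mathcal C$ has a net of radius $C\tau k$ in this norm, with at most $C^k$ points. We use Maurey's sampling method twice; compare Rudelson and Vershynin (2008).

Let $v\in\mathcal C$ and $N=\lceil\tau^{-2}\rceil$. Sampling from a convex combination that represents $v$ gives $y^1,\dots,y^N\in\mathcal Y$ with $\|v-N^{-1}\sum_l|y^l|\|^2\le k/N$. This error is at most $\tau k$ in $\|\cdot\|_{(k)}$.

Each $y\in\mathcal Y$ lies in the convex hull of the $4d$ vectors
$$u\mapsto\omega\,\frac{2k}{\tau\sqrt d}\,e^{2\pi iju/d},\qquad\omega\in\{\pm1,\pm i\},\ j\in\mathbb Z_d .$$
Their entries have modulus $2\sqrt k\,\tau^3$. Let $\tilde y$ be the average of $M=\lceil k\tau^3\rceil$ independent samples from such a representation of $y$. Hoeffding's inequality gives $\mathbb E|y(u)-\tilde y(u)|^{16}\le(C\tau^{3/2})^{16}$. By Hölder's inequality,
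$$\mathbb E\|y-\tilde y\|_{(k)}\le Ck^{15/16}d^{1/16}\tau^{3/2}=C\tau k .$$
Thus $v$ is within $C\tau k$ of a vector $N^{-1}\sum_l|\tilde y^l|$.

There are at most $(5ed/M)^{MN}$ vectors of this form. Since $k>d^{1/3}$, we have $k\tau^3\geq1$, so $MN\le4k\tau$. Also $d/M\le\tau^{-11}$. The logarithm of their number is at most $4k\tau\log(5e\tau^{-11})\le Ck$. Doubling the radius lets us place the net points in $\mathcal C$, which proves the claim.

**Summation.** If $v$ is a net point within $C\tau k$ of $v_S$, then
$$\prod_{u\in S}(\tau+v_S(u))\le e^{\|v_S-v\|_{(k)}/\tau}\prod_{u\in S}(\tau+v(u))\le C^k\prod_{u\in S}(\tau+v(u)).$$
For $x\ge0$ we have $(\tau+x)^q\le C(\tau^q+x^2)e^{x^2}$. Since $q\ge8$, we also have $d\tau^q\le k$. For each net point $v$, it follows that
$$\sum_{|S|=k}\ \prod_{u\in S}(\tau+v(u))^q\le C^ke^{\|v\|^2}\frac{(d\tau^q+\|v\|^2)^k}{k!}\le C^k .$$
Summing over the net bounds (12) by $C^k$. ∎

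## E Proof of Theorem 3

**Population moments.** All the features are $G$-invariant. Let $\chi_k$ be the monomial factor of $\varphi_k$, and let $\chi_k(\hat\alpha)$ be the same monomial in the variables $\hat\alpha_j$. The quadratic features have expectation $\chi_k(\hat\alpha)$.

The other features have degree $q$. They would have expectation zero under Gaussian noise, because changing the sign of $x_{\pm k}$ changes the sign of $\varphi_k$. For a polynomial of degree $q$ in $z$, passing from Gaussian noise to $\nu$ adds $\kappa$ times the sum of the coefficients of the monomials $z(u)^q$. For $\varphi_k(\alpha\star z)$, each of these $d$ coefficients is the top-degree part of $\varphi_k$ evaluated at $\alpha$. Therefore
$$\mathbb E\varphi_k(\alpha\star Z)=\kappa\,d^{-s/2}\,\|\alpha\|^{2r}\chi_k(\hat\alpha).\tag{13}$$

Put $w_k=\hat\alpha_k/\hat{\bar\alpha}_k$ and $\pi_k=|\hat{\bar\alpha}_k|^2/(d\|\bar\alpha\|^2)$, so that $\sum_k\pi_k=1$. Define $N_k(\alpha)=\mathbb E\varphi_k(\alpha\star Z)/\mathbb E\varphi_k(X)$. The system $N(\alpha)=b$ reads
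$$e^yw_0^3=b_0\ \ (\text{or }w_0^2=b_0\text{ for even }q),\qquad w_{d/2}^2=b_1,\qquad e^yw_0^aw_{k'}w_{k''}w_k^*=b_k,\tag{14}$$
together with
$$y=r\log\sum_{k\in\mathbb Z_d}\pi_k|w_k|^2.\tag{15}$$

**Solving the system.** Suppose that all $b_k$ are non-zero, that $b_0$ is real, and that the entries for quadratic features are positive. Fix $y$. In (14), solve first for $w_0$. Then solve for $w_{d/2},w_{d/4},\dots,w_1$, taking one square root at each step. The remaining $w_k$ are then determined in increasing order. This gives $d$ solutions for odd $q$ and $2d$ for even $q$. Since $G$ acts freely on them, they form one orbit.

Their moduli are $|w_k|=A_k(b)e^{-\mu_ky}$, where $A_k$ is smooth and $A_k(\mathbf 1)=1$. The exponents satisfy
$$\mu_0=(1-a)/3,\qquad\mu_{d/2}=0,\qquad\mu_{k'}+\mu_{k''}+\mu_k=1 .$$
Set $\tilde\mu_k=\mu_k-1/3$. Then $|\tilde\mu_{d/2^{j+1}}|=2^{-j}/3$. For $1\le k<d/2$, the number $\tilde\mu_k$ is a signed sum of the $\tilde\mu_{2^j}$ over the binary digits of $k$, so $|\tilde\mu_k|<1/3$. Hence $0\le\mu_k\le2/3$ for all $k$.

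The right side of (15) is therefore non-increasing in $y$, and (15) has exactly one root, which is smooth in $b$. Thus $N^{-1}(b)$ is one orbit. Near $b=\mathbf 1$, principal roots give a smooth right inverse of $N$ through $\bar\alpha$. In particular, the Jacobian $DN(\bar\alpha)$ is invertible.

**The empirical system.** If $q\in\{3,4\}$, then $Q=1$ and $\mathbb E_n\varphi_k(\alpha\star Z)=\chi_k(\hat\alpha)\,\mathbb E_n\chi_k(Z)$. So $\mathcal N_n=N^{-1}(b)$ with $b_k=\mathbb E_n\chi_k(\bar Z)/\mathbb E_n\chi_k(Z)$. Since the noise has a density, this $b$ almost surely meets the conditions above.

For general $q$, a feature of degree $q$ satisfies
$$\mathbb E_n\varphi_k(\alpha\star Z)=\chi_k(\hat\alpha)\ \mathbb E_n[\chi_k(Z)Q(\alpha\star Z)].$$
The last factor is a polynomial in $\alpha$ of degree at most $2r$. By (13), its coefficients converge almost surely to those of $\kappa d^{-s/2}\|\alpha\|^{2r}$. The ratio of the two polynomials thus tends to one, uniformly on sets where $\|\alpha\|$ is bounded below. Matching $\varphi_1$ provides such a lower bound for large $n$. Hence $N(\alpha)\to\mathbf 1$ uniformly over $\alpha\in\mathcal N_n$, and every element of $\mathcal N_n$ approaches $G\bar\alpha$.

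The empirical moment map converges in $C^1$ near $\bar\alpha$. By the inverse function theorem, for large $n$ there is exactly one solution $\alpha_n$ in a fixed neighborhood of $\bar\alpha$. Together with $G$-invariance, this proves parts 1 and 2.

**The limiting error.** By the delta method, $\sqrt n(\alpha_n-\bar\alpha)$ converges in law to $DN(\bar\alpha)^{-1}\xi$. Here $\xi$ is a centered Gaussian vector with
$$\mathbb E|\xi_k|^2\le2\,\mathbb E|\varphi_k(X)|^2/|\mathbb E\varphi_k(X)|^2 .$$
For all-pass $\bar\alpha$ we have $|X_k|=|Z_k|$ and $\|X\|=\|Z\|$. Both $Z_k$ and $(\|Z\|^2-d)/\sqrt d$ are normalized sums of independent centered variables, so each of their moments is bounded uniformly in $d$. By (13), $\mathbb E|\xi_k|^2\le Cd^s$.

Linearizing (14) and (15) in the direction $\xi$ gives $\dot w_k=\omega_k-\mu_k\dot y$, where $\omega_{-k}=\omega_k^*$ and
$$\omega_0=\frac{\xi_0}{3-a},\qquad\omega_{d/2}=\frac{\xi_1}2,\qquad\omega_{k'}+\omega_{k''}+\omega_k^*=\xi_k-a\omega_0,\qquad\dot y=\frac{2r\sum_k\pi_k\operatorname{Re}\omega_k}{1+2r\sum_k\pi_k\mu_k}.$$
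When $k$ is a power of two, the recursion reads $\omega_{k/2}=\frac12(\xi_k-a\omega_0-\omega_k^*)$. It contracts, so these variables have $L^2$ norm at most $Cd^{s/2}$. For any other $k$, the index $k''$ has one non-zero binary digit fewer than $k$. By induction, every $\omega_k$ has $L^2$ norm at most $Cd^{s/2}\log d$. The same then holds for $\dot y$ and $\dot w_k$. The limit of $nR_n$ is $d^{-1}\sum_k|\dot w_k|^2$, which proves part 3. ∎

## F Proof of Proposition 3

We have $\max_\beta V_n=\|\mathbb E_n\Phi(X)-\mathbb E_n\Phi(\alpha\star Z)\|^2$, which is $G$-invariant in $\alpha$. Convolution by an all-pass filter is orthogonal and commutes with shifts, so we may assume $\bar\alpha=(1,0,\dots,0)$. Let $C_v$ be the matrix of convolution by $v$, let $(e_u)$ be the standard basis, and put $\delta=\sum_ue_u^{\otimes q}$. The $q$-th moment of $\alpha\star Z$ is a function of its covariance plus $\kappa\,C_\alpha^{\otimes q}\delta$.

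If the population moments match, then $C_\alpha$ is orthogonal and $C_\alpha^{\otimes q}\delta=\delta$. Thus $\sum_u\alpha(u)^2=\sum_u\alpha(u)^q=1$, which forces $\alpha\in G\bar\alpha$. This is the identification argument of Shalvi and Weinstein (1990).

For large $n$, the second-order term makes the objective coercive and keeps its minimizers bounded. Uniform convergence on compact sets then shows that they approach $G\bar\alpha$, and we choose the representative near $\bar\alpha$. Let $J$ be the Jacobian of $\mathbb E\Phi(\alpha\star Z)$ at $\bar\alpha$, and let $\Gamma=\mathrm{Cov}\,\Phi(Z)$. The computations below show that $J$ is injective. Expanding the first-order condition gives
$$\sqrt n(\alpha_n-\bar\alpha)\ \Rightarrow\ \mathcal N\big(0,\ 2(J^\top J)^{-1}J^\top\Gamma J(J^\top J)^{-1}\big).$$
The map $J$ intertwines the orthogonal actions of the time reversal $u\mapsto-u$. So $J^\top J$ preserves the even and the odd filters, and we bound the trace of the covariance on each subspace.

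For odd $v$, the matrix $C_v$ is antisymmetric and $Jv=(0,\kappa D_v)$, where
$$D_v=\sum_u\sum_{i=1}^qe_u^{\otimes(i-1)}\otimes C_ve_u\otimes e_u^{\otimes(q-i)} .$$
Since $v(0)=0$ and $q\ge3$, the summands are orthogonal, and $\|Jv\|^2=\kappa^2qd\|v\|^2$. Since $\sum_uv(u)=0$,
$$\langle Jv,\Phi(Z)\rangle=\kappa q\sum_{u\ne u'}v(u'-u)\big(Z(u)^{q-1}-\mathbb EZ(u)^{q-1}\big)Z(u').$$
Terms indexed by different unordered pairs are uncorrelated, so the variance is at most $Cd\|v\|^2$. The limiting covariance on odd filters is therefore at most $(C/d)I$.

On even filters, as $\zeta\to\infty$, the covariance tends to that obtained from $x^{\otimes2}$ alone. For that feature, $Jv=2C_v$, $\|Jv\|^2=4d\|v\|^2$ and $\mathrm{Var}(Z^\top C_vZ)\le Cd\|v\|^2$. The covariance is thus again at most $(C/d)I$ when $\zeta$ is large. The total trace is at most $C$. ∎
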